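# The Price of Noncomputable Text in Language Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case showed that a learner which vacillates among finitely many grammars gains nothing from a promise that its positive data are presented computably. A behaviorally correct learner, which may use infinitely many correct grammars, does gain. We ask how much noncomputability the data can contain before part of this gain is lost, and before all of it is lost. The learner stays computable, while the texts are those recursive in a set $A$.

Both thresholds are determined. The main theorem is that *every* nonrecursive $A$ costs some learning power, and that no fixed number of permitted mistakes restores it. The entire gain is lost exactly when no function recursive in the halting problem dominates all the $A$-recursive functions. Among the r.e. degrees, distinct low$_2$ degrees give distinct learning criteria, and all the others give the criterion for arbitrary texts.

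For classes of recursive languages only the two extremes occur. The larger is characterized by a closure principle, which replaces Angluin's subset principle. We also show that, on recursive texts, all the anomalies of a vacillatory learner can be removed. On arbitrary texts only half can.

## 1 Introduction

In Gold's model [Gol67], a machine reads a *text*, which is a listing of a language $L$, and conjectures a grammar after each entry. Case [Cas99] studied the criteria $\mathbf{TxtFex}^a_b$, under which the conjectures must eventually stay among at most $b$ grammars, each with at most $a$ mistakes. He compared them with the criteria $\mathbf{TxtBc}^a$ of [CL82, OW82], which put no limit on the number of grammars. We write $\mathbf{Bc}$ for $\mathbf{Bc}^0$.

A recurring theme of [Cas99] is that the universe may be computable, in which case a learner meets only recursive texts. Case proved that this makes no difference to $\mathbf{TxtFex}^a_b$. For $\mathbf{TxtBc}^a$ it does make a difference [CL82, Fre85], and the difference is large. The regular languages are not $\mathbf{Bc}$-learnable from arbitrary texts. Yet Case and Jain [CJ01] showed that every indexed family of recursive languages is $\mathbf{Bc}$-learnable from recursive texts, even noisy ones.

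Case also entertains a universe in which learners are computable but their surroundings are partly random or otherwise noncomputable. Such a universe need not supply *all* texts. This suggests a question which, as far as we know, has not been considered.

> Suppose the texts are those recursive in a set $A$, and the learner has no oracle. For which $A$ is learning as easy as from recursive texts? For which $A$ is it as hard as from arbitrary texts?

This differs from the study of inference degrees [FGJ+94], where the oracle helps the learner. Here it belongs to the source of the data.

One might expect very weak oracles to be harmless. For example, if $A$ has hyperimmune-free degree, then every $A$-recursive text keeps pace with a recursive one. Our main theorem (Theorem 1 in Section 3) says that nonetheless *only the recursive sets are harmless*.

Theorem 2 locates the other threshold. Call $A$ *tame* if a single function recursive in the halting problem dominates every $A$-recursive function. Some advantage over arbitrary texts survives exactly when $A$ is tame. Theorem 3 determines all inclusions among the criteria given by r.e. oracles.

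Theorem 4 shows that nonrecursive languages are responsible for all the intermediate behavior. On classes of recursive languages, every tame oracle is harmless. The same theorem characterizes the classes of recursive languages that are $\mathbf{Bc}$-learnable from recursive texts. For noise-free data, it thus extends the result of [CJ01] both to an exact criterion and to the largest possible collection of oracles.

Two matters left open in [Cas99] are addressed along the way. Theorem 4 says, for recursive languages, what becomes of the subset principle on recursive texts. Proposition 1 supplies the analog, for recursive texts, of Case's theorem that passing from $\mathbf{Fex}$ to $\mathbf{Bc}$ removes exactly half the anomalies.

Sections 4 and 5 develop the tools. The most delicate is Theorem 5, a purely recursion-theoretic result. Section 6 contains the deferred proofs, and Section 7 lists what remains open.

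## 2 Preliminaries

Unexplained recursion-theoretic notions are from [Soa87]. $\mathbf N$ is the set of natural numbers, $\varphi$ is an acceptable programming system, and $W_p$ is the domain of $\varphi_p$. $W_{p,t}$ is the finite part of $W_p$ enumerated in $t$ steps, with $W_{p,0}=\emptyset$. $K$ is the halting problem. The pairing function satisfies $\langle x,y\rangle\ge x$. Finite objects are identified with their canonical indices when compared by $\le$. For numbers and strings, "almost all" means all but finitely many.

A *language* is an r.e. set. An *indexed family* is a class $\{L_j\mid j\in\mathbf N\}$ for which "$x\in L_j$" is decidable. $L=^aL'$ means that $L$ and $L'$ differ in at most $a$ places, or in finitely many if $a=*$.

The variables $\rho,\sigma,\tau$ range over finite sequences from $\mathbf N\cup\{\#\}$. We write $\|\sigma\|$ for length, $\diamond$ for concatenation, and $\mathrm{content}(\sigma)$ for the set of numbers in $\sigma$. Between sequences, $\subseteq$ means "is a prefix of". The symbol $\subset$ is always proper. We say $\sigma$ is *in* $L$ if $\mathrm{content}(\sigma)\subseteq L$. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its prefix of length $n$. A *learning function* $\mathbf F$ is a total computable map from finite sequences to grammars.

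**Definition 1** $\mathbf F$ *$\mathbf{Bc}^a$-identifies $L$ on $T$* iff $W_{\mathbf F(T[n])}=^aL$ for almost all $n$. A class $\mathcal L$ is in $\mathbf{Txt}[A]\mathbf{Bc}^a$ iff some learning function $\mathbf{Bc}^a$-identifies every $L\in\mathcal L$ on every $A$-recursive text for $L$.

Requiring success on all texts gives $\mathbf{TxtBc}^a$, and taking $A=\emptyset$ gives $\mathbf{RecTxtBc}^a$. Thus
$$\mathbf{TxtBc}^a\subseteq\mathbf{Txt}[A]\mathbf{Bc}^a\subseteq\mathbf{RecTxtBc}^a .$$

The largest of Case's vacillatory criteria is $\mathbf{TxtFex}^*_*$. It requires that, on every text for $L$, the learner output only finitely many distinct grammars, and that $W_p=^*L$ for each $p$ output infinitely often.

A function $f$ *dominates* a function $g$ if $g(x)\le f(x)$ for almost all $x$. It *dominates the set* $A$ if it dominates every total $A$-recursive function.

**Definition 2** $A$ is *tame* iff some $K$-recursive function dominates $A$. A *clock* is a nondecreasing, unbounded $f:\mathbf N\to\mathbf N$ such that $\{\langle n,x\rangle\mid n<f(x)\}$ is r.e.

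Every tame $A$ is dominated by a clock. Indeed, suppose $h$ dominates $A$ and has a recursive approximation $h=\lim_s h_s$. Then take
$$f(x)=\max\{h_s(x')\mid x'\le x,\ s\in\mathbf N\}.\tag{1}$$
If $h$ is recursive in an r.e. set $C$, the Modulus Lemma lets us choose the approximation so that $f\le_T C$.

We use three published facts.

**Fact 1** (Martin [Mar66], relativized) *If $B\le_T C$, then some $C$-recursive function dominates $B$ iff $B''\le_T C'$.*

In particular, a set $B\le_T K$ is tame iff it is low$_2$, that is, iff $B''\le_T K'$.

**Fact 2** (Sacks; see [Soa87, Section VIII.3]) *If $B$ is r.e., $A\le_T K$, and $A\not\le_T B$, then there is an r.e. set $C$ with $B\le_T C$, $C'\equiv_T K'$, and $A\not\le_T C$.*

**Fact 3** (Kurtz [Kur81]; see [CGM06]) *The tame sets have measure $1$.*

## 3 Results on Texts Recursive in an Oracle

The four theorems of this section are proved in Section 6. We begin with the main one.

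**Theorem 1** *For every nonrecursive $A$ there is a class*
$$\mathcal L\in\mathbf{RecTxtBc}-\bigcup_{m\in\mathbf N}\mathbf{Txt}[A]\mathbf{Bc}^m .$$
*Furthermore, one class $\mathcal L$ serves for all $A\not\le_T K$.*

**Corollary 1** *For each $m\in\mathbf N$: $\mathbf{Txt}[A]\mathbf{Bc}^m=\mathbf{RecTxtBc}^m$ iff $A$ is recursive.*

Next is the other extreme.

**Theorem 2** *The following are equivalent.*

1. *$A$ is tame.*
2. *$\mathbf{Txt}[A]\mathbf{Bc}\ne\mathbf{TxtBc}$.*
3. *Every indexed family is in $\mathbf{Txt}[A]\mathbf{Bc}$.*
4. *$\mathbf{TxtFex}^*_*\subseteq\mathbf{Txt}[A]\mathbf{Bc}$.*

By Fact 3, a computable universe supplied with coin tosses lies strictly between the extremes.

**Corollary 2** *For a measure $1$ collection of sets $A$, $\ \mathbf{TxtBc}\subset\mathbf{Txt}[A]\mathbf{Bc}\subset\mathbf{RecTxtBc}$.*

For r.e. oracles we can give the whole picture.

**Theorem 3** *Suppose $B$ is r.e., $A\le_T K$, and $m\in\mathbf N$. Then*
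$$\mathbf{Txt}[B]\mathbf{Bc}\subseteq\mathbf{Txt}[A]\mathbf{Bc}^m\iff[A\le_T B\ \text{ or }\ B\text{ is not low}_2].$$

Hence $B\mapsto\mathbf{Txt}[B]\mathbf{Bc}$ is an order-reversing embedding of the low$_2$ r.e. degrees. It sends every other r.e. degree to $\mathbf{TxtBc}$.

The subset principle [Ang80, Cas99] requires each language of a learnable class to have a finite subset that lies in no smaller language of the class. It fails for recursive texts. The following condition takes its place.

An *operator* is an r.e. set $\Gamma$ of pairs $(E,y)$ with $E$ finite. We put $\Gamma(X)=\{y\mid(\exists E\subseteq X)[(E,y)\in\Gamma]\}$.

**Definition 3** $\mathcal L$ satisfies the *closure principle* iff there are a recursive sequence of finite sets $E_j$ and uniformly r.e. operators $\Gamma_j$ such that, for each $L\in\mathcal L$:

- (C1) for *every* $j$ with $E_j\subseteq L$, there is a finite $D\subseteq L$ with $L\subseteq\Gamma_j(D)$;
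- (C2) for *some* $j$ with $E_j\subseteq L$, we have $\Gamma_j(L)\subseteq L$.

Intuitively, every applicable rule of generalization reaches all of $L$ from finitely many examples, and at least one never goes beyond $L$.

**Remark 1** Every indexed family $\{L_j\}$ satisfies the closure principle. Take $E_j=\emptyset$, and let $\Gamma_j(X)$ be $L_j$ if $X\subseteq L_j$ and $\mathbf N$ otherwise.

**Theorem 4** *Suppose $\mathcal L$ is a class of recursive languages and $A$ is tame. The following are equivalent.*

1. *$\mathcal L\in\mathbf{RecTxtBc}$.*
2. *$\mathcal L$ satisfies the closure principle.*
3. *$\mathcal L\in\mathbf{Txt}[A]\mathbf{Bc}$.*

No effective listing of $\mathcal L$ is assumed here.

**Corollary 3** *On classes of recursive languages, $\mathbf{Txt}[A]\mathbf{Bc}$ agrees with $\mathbf{RecTxtBc}$ if $A$ is tame, and with $\mathbf{TxtBc}$ otherwise.*

Case proved that $\mathbf{TxtFex}^m_*\subseteq\mathbf{TxtBc}^{m'}$ iff $m\le 2m'$. For tame sources the tradeoff disappears.

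**Proposition 1** *If $A$ is tame, then $\mathbf{TxtFex}^*_*\subseteq\mathbf{Txt}[A]\mathbf{Bc}$.*

Proof. Let $f$ be a clock dominating $A$, and let $\mathbf F$ witness $\mathcal L\in\mathbf{TxtFex}^*_*$. With $p=\mathbf F(\sigma)$, let $\mathbf F'(\sigma)$ be a grammar for
$$\mathrm{content}(\sigma)\ \cup\ \bigcup\{W_{p,t+1}-W_{p,t}\mid \|\sigma\|<f(t)\}.$$

Fix an $A$-recursive text $T$ for $L\in\mathcal L$, and one of the finitely many $p$ that $\mathbf F$ outputs infinitely often on $T$. Let $g(t)$ be the least $n$ with $W_{p,t+1}\cap L\subseteq\mathrm{content}(T[n])$. Since $W_p-L$ is finite, $g$ is $A$-recursive. Choose $t_0$ so that $W_p-L\subseteq W_{p,t_0}$ and $g(t)\le f(t)$ for all $t\ge t_0$.

Suppose $\mathbf F(T[n])=p$, where $n\ge f(t_0)$ is so large that $T[n]$ contains the finite set $(L-W_p)\cup(W_{p,t_0}\cap L)$. Only values $t>t_0$ contribute to the displayed union, so the conjecture is contained in $L$. An element of $L$ missing from $T[n]$ lies in $W_{p,t+1}-W_{p,t}$ for some $t\ge t_0$. Then $n<g(t)\le f(t)$, so the element is included. Hence the conjecture is $L$. □

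The next proposition shows that $m$ cannot be replaced by $*$ in Theorem 1. For recursive $A$ it follows from Harrington's theorem in [CS83], whose idea we use.

**Proposition 2** *If $A$ is tame, the class of all r.e. languages is in $\mathbf{Txt}[A]\mathbf{Bc}^*$.*

Proof. Let $f$ be a clock dominating $A$. Say $e$ *fits* $\sigma$ if
$$(\exists t)[\,\|\sigma\|<f(t)\ \wedge\ W_{e,t}\subseteq\mathrm{content}(\sigma)\subseteq W_e\,].$$
This is an r.e. relation. At step $s$, the grammar $\mathbf F(\sigma)$ enumerates $W_{e,s}$ for the least $e$ so far found to fit $\sigma$, if there is one. It therefore generates a finite variant of $W_e$ for the least $e$ that fits.

Let $T$ be an $A$-recursive text for $L$. If $W_e\ne L$, then $e$ fits only finitely many $T[n]$. This is clear if $L\not\subseteq W_e$. If $W_{e,t_0}\not\subseteq L$, fitting requires $n<f(t_0)$.

If $W_e=L$, let $g(t)$ be the least $n$ with $W_{e,t+1}\subseteq\mathrm{content}(T[n])$. This function is $A$-recursive. For large $n$, the least $t$ with $n<f(t)$ satisfies $g(t-1)\le f(t-1)\le n$, so $e$ fits $T[n]$. Thus, for almost all $n$, the least $e$ fitting $T[n]$ is the least grammar for $L$. □

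## 4 Locking and Closure

As in [BB75, OW82], $\rho$ is a *locking sequence* for $\mathbf F$ and $L$ if $\rho$ is in $L$ and $W_{\mathbf F(\tau)}=L$ for every $\tau\supseteq\rho$ in $L$.

The first lemma uses the familiar method of bounding searches by a function that escapes domination [JP78].

**Lemma 1** *Suppose $A$ is not tame and $\mathbf F$ $\mathbf{Bc}$-identifies $L$ on every $A$-recursive text for $L$. Then there is a locking sequence for $\mathbf F$ and $L$.*

Proof. Let $L=W_e$. An *error above $\rho$* is a pair $\langle\tau,x\rangle$ such that $\rho\subset\tau$, $\tau$ is in $W_e$, and $x$ belongs to exactly one of $W_{\mathbf F(\tau)}$ and $W_e$. Define a *$t$-error* in the same way, using $W_{\mathbf F(\tau),t}$ and $W_{e,t}$ throughout.

Suppose there is no locking sequence. Then there is an error above every $\rho$ in $L$, because $\rho\diamond\#$ is not locking. With oracle $K$ we can find the least such error. We can also find a step by which all memberships relevant to it and to smaller pairs have settled. So there is a nondecreasing $K$-recursive $h$ with the following property: if $\rho\le n$ is in $L$ and $t\ge h(n)$, then the least error above $\rho$ is at most $t$ and is also the least $t$-error above $\rho$.

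Let $\lambda_t$ list $W_{e,t}$ in increasing order. Choose a nondecreasing recursive $q$ such that $q(t)>t$ and $q(t)\ge\tau\diamond\lambda_t$ for all $\tau\le t$. Since $A$ is not tame, there is a strictly increasing $A$-recursive $g$ such that
$$g(n)\ge h(q(h(n)))\quad\text{for infinitely many }n.\tag{2}$$

Let $\rho_0$ be empty, and let $n_0$ be its index. Given $\rho_k$ and $n_k$, put $t=g(n_k)$. If some $t$-error above $\rho_k$ is at most $t$, let $\tau_k$ be the first component of the least one. Otherwise let $\tau_k=\rho_k$. Put
$$\rho_{k+1}=\tau_k\diamond\lambda_t,\qquad n_{k+1}=q(t).$$
By induction, $\rho_k$ is in $L$ and $\rho_k\le n_k<n_{k+1}$.

Call $k$ *successful* if $g(n_k)\ge h(n_k)$. In that case $\tau_k\supset\rho_k$ and $W_{\mathbf F(\tau_k)}\ne L$. Suppose $n$ satisfies the inequality in (2) and $n_k\le n<n_{k+1}$. If $k$ is not successful, then $n_{k+1}=q(g(n_k))\le q(h(n))$. Hence
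$$g(n_{k+1})\ge g(n)\ge h(q(h(n)))\ge h(n_{k+1}),$$
and $k+1$ is successful.

So infinitely many $k$ are successful. Then $\bigcup_k\rho_k$ is an $A$-recursive text for $L$ on which $\mathbf F$ errs infinitely often, a contradiction. □

A given text need not pass through a locking sequence, and a $\mathbf{Bc}$-learner cannot find one by watching for mind changes. We combine the candidates instead. Unions and intersections of conjectures are standard tools for $\mathbf{Bc}$ normal forms; compare [KSS17].

**Lemma 2** *For each $\mathbf F$ there is an $\mathbf F'$ with the following property. If $\mathbf F$ $\mathbf{Bc}$-identifies $L$ on all recursive texts and has a locking sequence for $L$, then $\mathbf F'$ $\mathbf{Bc}$-identifies $L$ on all texts.*

Proof. Given $\sigma$, let $J$ be the finite set of all $\rho\le\|\sigma\|$ that are in $\mathrm{content}(\sigma)$. For $\rho\in J$ put
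$$\mathrm{Lo}_\rho=\bigcap_{\tau\in J,\ \tau\supseteq\rho}W_{\mathbf F(\tau)},\qquad \mathrm{Hi}_\rho=\bigcup_{\tau\in J,\ \tau\supseteq\rho}W_{\mathbf F(\tau)}.$$
Let $\mathbf F'(\sigma)$ be a grammar for
$$\bigcup_{\rho\in J}\Big(\mathrm{Lo}_\rho\cap\bigcap_{\rho'\in J,\ \rho'\le\rho}\mathrm{Hi}_{\rho'}\Big).\tag{3}$$

Let $\rho^*$ be a locking sequence and $T$ any text for $L$. Every $\rho$ in $L$ extends to a recursive text for $L$, so it has an extension $\tau$ in $L$ with $W_{\mathbf F(\tau)}=L$. For all sufficiently long $\sigma\subset T$, the set $J$ contains every $\rho\le\rho^*$ in $L$, together with such an extension of it. For these $\rho$ we then have $\mathrm{Lo}_\rho\subseteq L\subseteq\mathrm{Hi}_\rho$. Also $\mathrm{Lo}_{\rho^*}=\mathrm{Hi}_{\rho^*}=L$.

In (3), the terms with $\rho<\rho^*$ lie within $\mathrm{Lo}_\rho\subseteq L$. Those with $\rho>\rho^*$ lie within $\mathrm{Hi}_{\rho^*}=L$. The term for $\rho^*$ equals $L$. □

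In the next lemma a clock does the work of the sets $\mathrm{Lo}_\rho$. Confining each candidate within the earlier ones resembles the use of critical languages by Kleinberg and Mullainathan [KM24].

The *delay* of a text $T$ for $L$ is the function
$$d_T(x)=\min\{n\mid L\cap[0,x]\subseteq\mathrm{content}(T[n])\}.$$

**Lemma 3** *Suppose $\mathcal L$ satisfies the closure principle and $f$ is a clock. Then some learning function $\mathbf{Bc}$-identifies every $L\in\mathcal L$ on every text for $L$ whose delay is dominated by $f$.*

Proof. Let $\Gamma_j^x$ be the finite part of $\Gamma_j$ enumerated in $x$ steps. Given $\sigma$, put $n=\|\sigma\|$, $D=\mathrm{content}(\sigma)$, and $J=\{j\le n\mid E_j\subseteq D\}$. For $i\in J$ let
$$I_i=\bigcap_{j\in J,\ j\le i}\Gamma_j(D),\qquad I_i^x=\bigcap_{j\in J,\ j\le i}\Gamma^x_j(D).$$
Call $i$ *plausible* if
$$(\exists x)[\,n<f(x)\ \wedge\ I_i^x\cap[0,x)\subseteq D\,].$$
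This is an r.e. condition. Let $\mathbf F(\sigma)$ be a grammar for the union of the $I_i$ with $i$ plausible.

Fix $L$ and $T$ as in the statement, and let $j^*$ satisfy (C2). Consider $\sigma=T[n]$ for large $n$. Then $J\cap[0,j^*]=\{j\le j^*\mid E_j\subseteq L\}$. There are three cases for $i\in J$.

*Case (1): $i>j^*$.* Here $I_i\subseteq\Gamma_{j^*}(L)\subseteq L$.

*Case (2): $i=j^*$.* Apply (C1) to the finitely many $j\le j^*$ with $E_j\subseteq L$. Together with (C2), this gives $I_i=L$ for large $n$. Let $x$ be least with $n<f(x)$. For large $n$ we have $d_T(x-1)\le f(x-1)\le n$. Hence $I_i^x\cap[0,x)\subseteq L\cap[0,x)\subseteq D$, and $i$ is plausible.

*Case (3): $i<j^*$.* Let $P=\bigcap\{\Gamma_j(L)\mid j\le i,\ E_j\subseteq L\}$. If $P\subseteq L$, then $I_i\subseteq L$. Otherwise fix $y\in P-L$. There is an $x_0>y$ such that, for all large $n$ and all $x\ge x_0$, we have $y\in I_i^x$. A witness to plausibility must then be less than $x_0$. So $i$ is not plausible once $n$ is large and $n\ge f(x_0)$.

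Only finitely many $i$ fall under Case (3). Hence the conjecture equals $L$ for almost all $n$. □

## 5 Covers

**Definition 4** A *cover* is a uniformly r.e. sequence $U=(U_n)_{n\in\mathbf N}$. It *covers* a set $A$ iff, for every total $A$-recursive $g$, we have $g(n)\in U_n$ for almost all $n$.

A cover is an r.e. trace (compare [TZ01]) with no bound on the size of its components, which may be infinite. The next lemma turns covers into learning problems.

**Lemma 4** *Suppose $B$ is tame and $U$ covers $B$. There is a class $\mathcal L_U\in\mathbf{Txt}[B]\mathbf{Bc}$ such that, whenever $U$ does not cover $A$,*
$$\mathcal L_U\notin\bigcup_{m\in\mathbf N}\mathbf{Txt}[A]\mathbf{Bc}^m.$$

Proof. The *level* of the number $\langle n,z\rangle$ is $n$. Partition the numbers of positive level into the infinite *blocks*
$$Q(n,y,\rho)=\{\langle n,\langle\langle y,\rho\rangle,i\rangle\rangle\mid i\in\mathbf N\}\qquad(n\ge1).$$
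A *short language* is the union of a block of some level $n$ with a finite set of numbers of level less than $n$.

Call $(n,y,\rho)$ *admissible* if every number in $\rho$ has level less than $n$. In that case let $T_{n,y,\rho}$ be $\rho$ followed by the increasing listing of $Q(n,y,\rho)$. This is a recursive text for a short language.

For each $e$ and each admissible triple, search effectively for a sequence $\tau$ and an $n$-element set $Z$ such that
$$\rho\subset\tau\subset T_{n,y,\rho},\qquad \varphi_e(\tau)\text{ converges},\qquad Z\subseteq\big(Q(n,y,\rho)\cap W_{\varphi_e(\tau)}\big)-\mathrm{content}(\tau).$$
Denote the first pair found, if any, by $\tau_e(n,y,\rho)$ and $Z_e(n,y,\rho)$.

Define $V_e$, r.e. uniformly in $e$, by enumerating the following:

- the number $\langle0,e\rangle$;
- all of $Q(n,y,\rho)$, if the triple is inadmissible or $y\in U_n$;
- all of $Q(n,y,\rho)-Z_e(n,y,\rho)$, if the search for this triple halts.

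Call $e$ *complete* if all its searches halt. Let $\mathcal L_U$ consist of the short languages and the sets $V_e$ with $e$ complete.

**Intuitive Discussion:** A learner that sees data from one block for long enough must predict unseen members of that block. Some of these predictions are left out of $V_e$, unless the block has $y\in U_n$. A $B$-recursive text almost always enters a level through a block with $y\in U_n$. An $A$-recursive text need not.

**Claim 1** $\mathcal L_U\in\mathbf{Txt}[B]\mathbf{Bc}$.

Proof of Claim 1. Let $f$ be a clock dominating $B$. Given $\sigma$, let $D$ be its content. If $D$ has no element of positive level, conjecture $D$. Otherwise let $n$ be the largest level in $D$, and conjecture the union of the following sets:

1. $D$;
2. the block $Q$, if all the level $n$ elements of $D$ lie in the one block $Q$;
3. $V_e$, if $e$ is least with $\langle0,e\rangle\in D$ and $\|\sigma\|<f(n)$.

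Since $f$ is a clock, a grammar for this union can be computed from $\sigma$.

On any text for a short language, $n$ is eventually constant. So part 3 eventually contributes nothing, while parts 1 and 2 eventually give the language.

Now let $T$ be a $B$-recursive text for $V_e$, with $e$ complete. Then $V_e$ meets every level. For $n\ge1$, let $u(n)$ be the $y$-coordinate of the block containing the first level $n$ element of $T$. Let $v(n)$ be the least $\ell$ such that $T[\ell]$ has an element of level greater than $n$. Both functions are $B$-recursive. So, for almost all $n$, we have $u(n)\in U_n$ and $v(n)\le f(n)$.

Take a sufficiently long $\sigma\subset T$, with largest level $n$. Any block in part 2 has $y$-coordinate $u(n)$, so it is contained in $V_e$. Also $\|\sigma\|<v(n)\le f(n)$, so part 3 contributes $V_e$. The conjecture is therefore $V_e$. □ (Claim 1)

**Claim 2** *If $U$ does not cover $A$, then $\mathcal L_U\notin\mathbf{Txt}[A]\mathbf{Bc}^m$ for every $m\in\mathbf N$.*

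Proof of Claim 2. Suppose the learning function $\varphi_e$ witnesses the contrary. On each $T_{n,y,\rho}$, its conjectures eventually contain all but at most $m$ elements of the infinite block $Q(n,y,\rho)$. So every search halts, and $V_e\in\mathcal L_U$.

Let $g$ be $A$-recursive with $g(n)\notin U_n$ for infinitely many $n$. Let $\rho_1$ consist of the single entry $\langle0,e\rangle$. Suppose $\rho_n$ is in $V_e$ and all its numbers have level less than $n$. Put
$$\tau_n=\tau_e(n,g(n),\rho_n).$$
The new entries of $\tau_n$ lie in $Q(n,g(n),\rho_n)-Z_e(n,g(n),\rho_n)$, so $\tau_n$ is in $V_e$. Obtain $\rho_{n+1}$ by appending to $\tau_n$ the numbers of level at most $n$ that enter $V_e$ within $n$ steps.

Then $\bigcup_n\rho_n$ is an $A$-recursive text for $V_e$. Whenever $g(n)\notin U_n$, the $n$ elements of $Z_e(n,g(n),\rho_n)$ lie in $W_{\varphi_e(\tau_n)}-V_e$. So infinitely many conjectures on this text have more than $m$ mistakes, a contradiction. □ (Claim 2)

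□ (Lemma 4)

It remains to find covers. Below $K$, classical results suffice.

**Lemma 5** *Suppose $B$ is a low$_2$ r.e. set, $A\le_T K$, and $A\not\le_T B$. Then some cover covers $B$ but not $A$.*

Proof. Take $C$ from Fact 2. Since $B''\le_T C'$, Fact 1 and (1) give a clock $f\le_T C$ dominating $B$. Then $U_n=[0,f(n)]$ defines a cover of $B$.

Suppose $U$ covers $A$. We follow Miller and Martin [MM68]. Let $(A_s)$ be a recursive approximation to $A$, and let $c(n)$ be the least $s\ge n$ such that $A_s$ and $A$ agree below $n$. Since $c$ is $A$-recursive, there is an $n_0$ with $c(n)\le f(n)$ for all $n\ge n_0$.

Given $x$, use $f$ to find an $n>\max(x,n_0)$ such that $A_s(x)$ is constant for $s\in[n,f(n)]$. Such an $n$ exists because the approximation converges. The interval contains $c(n)$, so the constant is $A(x)$. Thus $A\le_T f\le_T C$, a contradiction. □

Domination cannot handle every $A$. A function that dominates $\emptyset$ also dominates each set of hyperimmune-free degree. We need a cover of a different kind.

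In the rest of this section, numbers are identified with binary strings. $A{\upharpoonright}n$ is the string of the first $n$ bits of $A$, and $|\alpha|$ is the length of the string $\alpha$.

**Theorem 5** *There is a cover $U$ of $\emptyset$ such that, for every $A\not\le_T K$, we have $A{\upharpoonright}n\notin U_n$ for infinitely many $n$.*

Proof. We first set aside arguments $n$ at which to test finite sets of programs.

For finite $S\subseteq\mathbf N$, let $\hat S=\sum_{j\in S}2^j$, so that $j<\hat S$ for each $j\in S$. Put $t_0=0$. Let $t_{i+1}$ be the least $t>t_i$, if any, such that $\varphi_j(\langle\hat S,t_i\rangle)$ converges within $t$ steps for every $j\in S$. The numbers $\langle\hat S,t_i\rangle$ are the *$S$-slots*. If $t_{i+1}$ exists, the slot $\langle\hat S,t_i\rangle$ *closes* at stage $t_{i+1}$.

The set of slots is recursive. At most one $S$-slot closes at any stage, and at most one $S$-slot never closes. If every $\varphi_j$ with $j\in S$ is total, there are infinitely many $S$-slots and all of them close.

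For an $S$-slot $n$, let $G_n$ be the set of convergent values $\varphi_j(n)$ with $j<\hat S$. If $n$ closes at stage $t$, count only computations that converge within $t$ steps. Then:

- the sets $G_n$ are uniformly r.e., and $G_n$ has at most $\hat S$ elements;
- if $n$ closes, then $G_n$ is completely known at that stage and contains $\varphi_j(n)$ for every $j\in S$.

Finally, let
$$R_{m,t}=\{j<m\mid\varphi_j(0),\dots,\varphi_j(m)\text{ all converge within }t\text{ steps}\},\qquad R_m=\bigcup_tR_{m,t}.$$
If $\varphi_j$ is total, then $j\in R_m$ for all $m>j$. Otherwise $j\in R_m$ for only finitely many $m$.

**Intuitive Discussion:** A string $\alpha$ tries to keep all its extensions out of some $U_n$ by *holding* the slot $n$. It has rank $k$ if it has found a slot where this does no harm to the total functions among $\varphi_0,\dots,\varphi_{k-1}$. Only strings that outrank all their proper prefixes keep their slots. We shall see that there are finitely many such strings of each rank, so each recursive function is harmed finitely often. Along any $A\not\le_T K$ the ranks tend to infinity, so $A$ is caught infinitely often.

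Each string $\alpha$ has a *rank* $r(\alpha)$, initially $0$. It holds at most one slot, initially none. Different strings may hold the same slot. At stage $t\ge1$, each step below is carried out for all $\alpha$ with $|\alpha|\le t$ before the next step begins.

> **begin** *stage $t$*
>
> 1. If $R_{m,t}\ne R_{m,t-1}$ for some $m\le|\alpha|$, then *reset* $\alpha$: set $r(\alpha)=0$ and release its slot, if any.
> 2. Look for $k$ with $r(\alpha)<k\le|\alpha|$ such that, for $S=R_{|\alpha|,t}\cap[0,k)$, an $S$-slot $n\ge|\alpha|$ closes at stage $t$ and no member of $G_n$ extends $\alpha$. If there is such a $k$, take the largest. Set $r(\alpha)=k$, and let $\alpha$ hold the corresponding $n$ in place of any earlier slot.
> 3. If some $\beta\subset\alpha$ has $r(\beta)\ge r(\alpha)$, then $\alpha$ releases its slot, if any, but keeps its rank.
>
> **end** (∗ *stage $t$* ∗)

If $n$ is not a slot, let $U_n=\mathbf N$. If $n$ is a slot, enumerate $G_n$ into $U_n$. Also enumerate $y$ into $U_n$ if, at the end of some stage by which $n$ has closed, no prefix of $y$ holds $n$.

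The sets $U_n$ are uniformly r.e. A slot can be acquired only at the stage when it closes, and a string has finitely many prefixes. Hence, for each slot $n$ that closes,
$$y\notin U_n\iff[\,y\notin G_n\text{ and some prefix of }y\text{ holds }n\text{ permanently}\,].\tag{4}$$

Each $\alpha$ is reset finitely often. Apart from resets, its rank only increases, and it never exceeds $|\alpha|$. So ranks settle. From now on $r(\alpha)$ denotes the final rank. Call $\alpha$ a *record* if $r(\alpha)>0$ and $r(\alpha)>r(\beta)$ for every $\beta\subset\alpha$.

**Claim 3** *A string $\alpha$ holds a slot permanently iff it is a record. This slot $n$ is an $S$-slot for $S=R_{|\alpha|}\cap[0,r(\alpha))$. Moreover, $n\ge|\alpha|$ and no member of $G_n$ extends $\alpha$.*

Proof of Claim 3. A string holding a slot has positive rank. So, by step 3, a permanent holder is a record.

Conversely, let $\alpha$ be a record, and let $t$ be the last stage at which its rank is raised. It acquires a slot at that stage and is never reset afterwards. Resetting a prefix of $\alpha$ after stage $t$ would also reset $\alpha$. So, from step 2 of stage $t$ on, the current ranks of the proper prefixes of $\alpha$ never decrease. They therefore stay below $r(\alpha)$, and $\alpha$ never releases the slot.

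Since there is no later reset, $R_{|\alpha|,t}=R_{|\alpha|}$. The remaining assertions follow from step 2. □ (Claim 3)

For $k\ge1$, let $S_k=\{j<k\mid\varphi_j\text{ is total}\}$, and let
$$P_k=\{\alpha\mid\text{for almost all }S_k\text{-slots }n,\text{ some member of }G_n\text{ extends }\alpha\}.$$

**Claim 4** *For each $k\ge1$, the set $P_k$ is closed under prefixes, is r.e. in $K$, and has no infinite antichain. Almost all strings of rank less than $k$ belong to $P_k$.*

Proof of Claim 4. Closure under prefixes is clear. All $S_k$-slots close, so, for fixed $k$, the definition of $P_k$ is $\Sigma^0_2$.

Given finitely many pairwise incomparable members of $P_k$, take a sufficiently late $S_k$-slot $n$. Each of them has an extension in $G_n$, and these extensions are distinct. So an antichain in $P_k$ has at most $\hat S_k$ members.

For almost all $\alpha$, we have $|\alpha|\ge k$ and $R_{|\alpha|}\cap[0,k)=S_k$. Suppose such an $\alpha$ is outside $P_k$. Then there are infinitely many $S_k$-slots $n$ for which no member of $G_n$ extends $\alpha$. One of these, with $n\ge|\alpha|$, closes at a stage $t\ge|\alpha|$ later than the last reset of $\alpha$. By step 2, the rank of $\alpha$ is at least $k$ from then on. □ (Claim 4)

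**Claim 5** *$U$ covers $\emptyset$.*

Proof of Claim 5. Distinct records of equal rank are incomparable. By Claim 4, there are therefore only finitely many records of each rank.

Let $\varphi_j$ be total, and suppose $\varphi_j(n)\notin U_n$. Then $n$ is an $S$-slot for some $S$, and $\varphi_j(n)\notin G_n$.

If $n$ never closes, then $\hat S\le j$. There are only finitely many such $n$.

If $n$ closes, then $j\notin S$. By (4) and Claim 3, some record $\alpha$ holds $n$ permanently, and $S=R_{|\alpha|}\cap[0,r(\alpha))$. If $j<r(\alpha)$, then $j<|\alpha|$, and the totality of $\varphi_j$ would put $j$ in $S$. So $r(\alpha)\le j$. There are finitely many such records, and each holds just one slot permanently. □ (Claim 5)

**Claim 6** *If $A\not\le_T K$, then $A{\upharpoonright}n\notin U_n$ for infinitely many $n$.*

Proof of Claim 6. Suppose that, for some $k$, infinitely many prefixes of $A$ have rank less than $k$. By Claim 4, every prefix of $A$ is then in $P_k$. The strings that first disagree with $A$ at their last bit form an antichain, so only finitely many of them are in $P_k$. Since $P_k$ is closed under prefixes, $A$ has a prefix $\gamma$ whose extensions in $P_k$ are all prefixes of $A$. Enumerating these extensions with oracle $K$ computes $A$, contrary to hypothesis.

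Thus $r(A{\upharpoonright}\ell)\to\infty$, and infinitely many prefixes $\alpha$ of $A$ are records. Each permanently holds a slot $n\ge|\alpha|$. Since $A{\upharpoonright}n$ extends $\alpha$, Claim 3 gives $A{\upharpoonright}n\notin G_n$. By (4), $A{\upharpoonright}n\notin U_n$. □ (Claim 6)

□ (Theorem 5)

## 6 Proofs Deferred from Section 3

We prove Theorem 4 before Theorems 2 and 3, which depend on it.

Proof of Theorem 1. The empty set is tame. Apply Lemma 4 with $B=\emptyset$ and the cover $U$ of Theorem 5. The resulting class $\mathcal L_U$ serves for every $A\not\le_T K$. If $A\le_T K$ is nonrecursive, use instead the cover that Lemma 5 supplies for $B=\emptyset$. □

Proof of Theorem 4. (1 ⇒ 2) Let $\mathbf F$ witness $\mathcal L\in\mathbf{RecTxtBc}$. Index the operators by finite sequences $\rho$, and put
$$E_\rho=\mathrm{content}(\rho),\qquad\Gamma_\rho=\{(\mathrm{content}(\tau),y)\mid\tau\supseteq\rho,\ y\in W_{\mathbf F(\tau)}\}.$$
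Let $L\in\mathcal L$. Every $\rho$ in $L$ extends to a recursive text for $L$, and hence to some $\tau$ in $L$ with $W_{\mathbf F(\tau)}=L$. This gives (C1) with $D=\mathrm{content}(\tau)$.

Suppose (C2) fails. Then every $\rho$ in $L$ has an extension $\tau$ in $L$ with $W_{\mathbf F(\tau)}\not\subseteq L$. Since $L$ is recursive, such a $\tau$ can be found effectively. Alternate these extensions with appending the successive entries of a fixed recursive text for $L$. The result is a recursive text for $L$ on which $\mathbf F$ errs infinitely often, a contradiction.

(2 ⇒ 3) An $A$-recursive text for a recursive language has $A$-recursive delay. Apply Lemma 3 with a clock dominating $A$.

(3 ⇒ 1) Every recursive text is $A$-recursive. □

Proof of Theorem 2. Statement 1 implies statement 3 by Remark 1 and Theorem 4. It implies statement 4 by Proposition 1.

The regular languages form an indexed family outside $\mathbf{TxtBc}$, and the class of cofinite sets is in $\mathbf{TxtFex}^*_*-\mathbf{TxtBc}$ [CL82, OW82, Cas99]. So each of statements 3 and 4 implies statement 2.

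Finally, suppose $A$ is not tame and $\mathbf F$ witnesses $\mathcal L\in\mathbf{Txt}[A]\mathbf{Bc}$. By Lemma 1, $\mathbf F$ has a locking sequence for every $L\in\mathcal L$. By Lemma 2, $\mathcal L\in\mathbf{TxtBc}$. So statement 2 implies statement 1. □

Proof of Theorem 3. If $A\le_T B$, the inclusion is immediate. If $B$ is not low$_2$, then it is not tame, by Fact 1. Theorem 2 then gives
$$\mathbf{Txt}[B]\mathbf{Bc}=\mathbf{TxtBc}\subseteq\mathbf{Txt}[A]\mathbf{Bc}^m.$$
In the remaining case, $B$ is low$_2$, hence tame, and $A\not\le_T B$. Lemmas 5 and 4 provide a class in $\mathbf{Txt}[B]\mathbf{Bc}-\mathbf{Txt}[A]\mathbf{Bc}^m$. □

## 7 Concluding Remarks

The proofs separate two ways in which a noncomputable source can hinder a learner. It can withhold data for a very long time, or it can present data in an unforeseeable order. For recursive languages only the first matters: by Lemma 3 and Theorem 4, a learnable class stays learnable on all texts whose delay respects a given clock. For r.e. languages the second matters too, and even a source of hyperimmune-free degree can exploit it.

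Three questions remain open.

1. For arbitrary tame $A$ and $B$, Lemma 4 shows that $\mathbf{Txt}[B]\mathbf{Bc}\subseteq\mathbf{Txt}[A]\mathbf{Bc}$ requires every cover of $B$ to cover $A$. This condition is also sufficient when $B$ is recursive, and when $B$ is r.e. and $A\le_T K$, because it then implies $A\le_T B$. Is it always sufficient?

2. Theorems 2 and 4 concern learning without anomalies. The unions in Lemmas 2 and 3 accumulate mistakes, so these proofs do not carry over to $\mathbf{Bc}^a$ with $a>0$. For which $A$ is $\mathbf{Txt}[A]\mathbf{Bc}^a=\mathbf{TxtBc}^a$?

3. Is there a variant of the closure principle that characterizes $\mathbf{RecTxtBc}$ for arbitrary classes of r.e. languages?
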